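\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}
\usepackage{array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{const}{Coding Scheme}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\pf}{\noindent\textbf{Proof: }}

\begin{document}

\title{Zero-Error Coding with Side Information over Networks: A Min-Cut Theorem for One Source Node and Undecidability for Two}
\author{Claude}
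\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A finite memoryless source must be delivered with zero error, over an acyclic network of noiseless links, to terminals that hold different side information and do not transmit. The known construction for this problem exploits only the G\'acs-K\"orner common information. It also needs degraded side information and a network that supports a degraded message set.

We prove that the problem is feasible if and only if the min-cut to each terminal is at least the zero-error rate that this terminal would need on a single link. This holds for arbitrary side information, with either worst-case or average code lengths. The proof is an explicit scheme that merges any single-link codes, one per terminal, into one network code at polynomial cost.

We then show that the theorem cannot be extended to a second source node. Every single-source network coding problem with arbitrary demands, including degraded message set broadcast, is equivalent to a zero-error multicast problem with two independent sources and side information. It is also equivalent to a zero-error problem with many sources and one terminal. Together with a theorem of Yashfe on almost entropic matroids, this makes asymptotic zero-error feasibility undecidable in both settings.
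\end{abstract}

\begin{IEEEkeywords}
Network Coding, Zero-Error Source Coding, Side Information, Common Information, Undecidability
\end{IEEEkeywords}

\section{Introduction}
When a vanishing probability of error is allowed, multicast over a noiseless network is governed by cuts. This is true for one source \cite{ACLY}, for correlated sources \cite{Ho}, and for terminals with side information \cite{BE}. Two facts are contained in these theorems. Each terminal sees the network only through its min-cuts, and terminals that can be served one at a time can also be served together. The proofs for correlated data rely on random binning, so they do not tell us whether either fact survives when errors are forbidden.

Salamatian, Cohen and M\'edard \cite{SCM} studied efficient zero-error codes for such networks, using the common information of G\'acs and K\"orner \cite{GK}. Suppose that terminal $t_i$ holds $Y_i$ and wants $X$, and let $K_i$ be the common part of $X$ and $Y_i$. Their scheme sends $H(X|K_i)$ bits per symbol to $t_i$. It assumes that $X\to Y_1\to\cdots\to Y_m$ is a Markov chain, and that the network can deliver a degraded message set at these rates. The second assumption is stronger than the min-cut condition, and no general characterization of it is known. It is there because a source code needs particular bits to arrive, whereas a network code only promises enough linear combinations. The same obstacle is discussed in \cite{ABCL}.

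The optimal zero-error rates are understood in two special cases. On a single link they are the Witsenhausen rate \cite{Wit} for worst-case lengths and the complementary graph entropy \cite{AO,KTRR} for average lengths. If several terminals all listen to one common link, the largest of their individual rates suffices. This was proved by Simonyi \cite{Sim} and by Tuncel \emph{et al.} \cite{TNKR}, building on the theorem of Gargano, K\"orner and Vaccaro \cite{GKV}. In a general network, the terminals receive different mixtures at different rates, and these results do not apply.

In this paper we show that both facts remain true at zero error when there is one source node, and that they fail when there are more. Throughout, networks are acyclic and noiseless, sources are finite and memoryless, and terminals have no outgoing edges.

\subsection{Main Contribution}
Table~\ref{tab:comp} places the results next to earlier work. We begin with a separation scheme in which every terminal chooses its own source code. The codes are used as black boxes, and they need not be linear, nested, or of equal rates. For $m$ terminals, the scheme merges them with a loss of a factor $1+\epsilon$ in rate, using $O(\epsilon^{-2}m^3\log(m+1))$ source blocks (Theorems~\ref{thm:merge} and~\ref{thm:sep}).

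For broadcast with side information, this gives an exact min-cut theorem (Theorem~\ref{thm:mincut}), which reduces the network problem to the single-link problem. Applied to the common information, it gives polynomial-time zero-error codes at the rates of \cite{SCM}, with neither the Markov chain nor the degraded message set (Corollary~\ref{cor:gk}). We show that the degraded message set assumption can cost an unbounded factor in capacity. We also show that the number of blocks merged must in general grow at least linearly in $m$.

Finally, we add a second source node. We prove that every single-source network coding problem with arbitrary demands is equivalent to a zero-error multicast problem with two source nodes, and to one with many source nodes and a single terminal (Theorem~\ref{thm:dual}). In the first case the second source is only a helper: it is independent of the main source, and every terminal already knows it. Thus degraded message sets, which are unnecessary for one source node, become unavoidable once a helper is present. By a theorem of Yashfe \cite{Yashfe}, both zero-error problems are undecidable (Theorem~\ref{thm:undec}). Earlier hardness results for network coding \cite{CG,Li} use terminals with different demands. Here every terminal demands everything, and all our instances are feasible with vanishing error.

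\begin{table*}
\renewcommand{\arraystretch}{1.35}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Vanishing error & Zero error, earlier work & Zero error, this paper\\ \hline
One source node, common link & largest rate \cite{BE} & largest rate \cite{Sim,TNKR} & polynomial merging (Section~\ref{sec:sep})\\ \hline
One source node, any network & min-cut \cite{BE} & sufficient conditions \cite{SCM} & min-cut (Section~\ref{sec:bsi})\\ \hline
Two source nodes, many terminals & min-cut \cite{Ho,BE} & sufficient conditions \cite{SCM} & undecidable (Section~\ref{sec:helper})\\ \hline
Many source nodes, one terminal & min-cut \cite{Han,BS} & sufficient conditions \cite{SCM} & undecidable (Section~\ref{sec:helper})\\ \hline
\end{tabular}
\caption{Multicast with side information at the terminals. The multi-source conditions of \cite{SCM} do not use side information.}\label{tab:comp}
\end{table*}

\section{Background and Notation}
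Logarithms are binary, and $[k]=\{1,\ldots,k\}$. A network $\cG$ is an acyclic directed graph in which each edge $e$ has a positive integer capacity $c(e)$. It has source nodes $s_1,\ldots,s_l$ and, distinct from them, terminals $t_1,\ldots,t_m$ with no outgoing edges. For $S\subseteq[l]$, we write $\rho(S;t_i)$ for the min-cut from $\{s_j:j\in S\}$ to $t_i$. For a single source node $s$ we write $\rho(s;t_i)$.

Node $s_j$ observes $X_j$ and terminal $t_i$ observes $Y_i$. These variables have finite alphabets, and the whole tuple is drawn \emph{i.i.d.} over time. In a \emph{multicast} problem, each terminal demands all of $X_1,\ldots,X_l$.

\begin{definition}\label{def:code}
A code of block length $n$ places on each edge a word from a prefix-free binary code attached to that edge. The word is a function of the words entering the tail of the edge and of the source block observed there, if any. The code is \emph{zero-error} if, for every realization of positive probability, each terminal recovers its demand from its incoming words and its side information.

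The \emph{worst-case load} of an edge is the maximal length of its word divided by $n$. The \emph{average load} is the expected length divided by $n$. A problem is \emph{feasible}, in the worst-case or the average sense, if for every $\epsilon>0$ some zero-error code has load at most $c(e)+\epsilon$ on every edge $e$.
\end{definition}

A statement that does not name one of the two senses holds for each of them. Repeating a code preserves its loads. We may therefore take $n$ as large as we wish, and give finitely many codes a common block length.

\begin{definition}
The \emph{direct region} $\cR_i$ of $t_i$ consists of the vectors $(R_1,\ldots,R_l)$ with the following property. For every $\epsilon>0$ there are $n$ and prefix-free encoders $f_j(X_j^n)$, of loads at most $R_j+\epsilon$, whose outputs together with $Y_i^n$ always determine $X_1^n,\ldots,X_l^n$. For one source $X$, the least element of $\cR_i$ is denoted by $R_0(X|Y_i)$.
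\end{definition}

Call two symbols of $X$ confusable if they can occur with the same value of $Y$. For worst-case loads, $R_0(X|Y)$ is the Witsenhausen rate $\lim_n \frac1n\log\chi_n$, where $\chi_n$ is the chromatic number of the $n$-th strong power of the confusability graph \cite{Wit}. For average loads it is the complementary entropy of this graph \cite{AO,KTRR}. We will only use the operational definition.

\textbf{Common information:} Join $x$ and $y$ whenever $p(x,y)>0$. The common part $K$ of $X$ and $Y$ is the connected component that contains $(X,Y)$ \cite{GK}. Both ends of a link can compute it, so $R_0(X|Y)\le H(X|K)$ for average loads.

\section{Separation, One Terminal at a Time}\label{sec:sep}

\subsection{A Common Linear Network Code}
We first need one linear network code that preserves a different flow for each terminal. The following is a form of the algebraic multicast argument of \cite{KM}; see also \cite{HKM}.

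Consider an acyclic network whose edges each carry one symbol of a field $\F$. Let $\Gamma_{e,e'}$ be the coefficient with which edge $e'$ enters edge $e$. It is zero unless $e'$ ends at the tail of $e$. If the tail of $e$ also adds an input $w_e$, the vector $z$ of edge symbols satisfies $z=\Gamma z+w$. Hence $z=Tw$, where $T=(I-\Gamma)^{-1}$.

\begin{lemma}\label{lem:lin}
For each $i\in[m]$, fix a family of edge-disjoint paths, with set of first edges $I_i$ and set of last edges $O_i$. If $|\F|>m$, one can find in polynomial time a matrix $\Gamma$ for which all the submatrices $T[O_i,I_i]$ are invertible.
\end{lemma}

\pf Let $\Gamma^{(i)}$ forward along the $i$-th family and be zero elsewhere. For this choice, $T[O_i,I_i]$ is a permutation matrix.

A path uses a given pair of consecutive edges at most once. So, as a function of a single coefficient $\gamma$, we have $T=T_0+\gamma T_1$ with $T_1$ of rank at most one, and $\det T[O_i,I_i]$ is affine in $\gamma$.

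Now visit the coefficients one by one. With the other entries of $\Gamma^{(i)}$ held fixed, at most one value of the current coefficient makes the $i$-th determinant vanish. Since $|\F|>m$, some value is allowed for every $i$, and we write it into every $\Gamma^{(i)}$. At the end the $m$ matrices coincide. \qed

\subsection{Merging the Source Codes}
Consider first two terminals on a common link, with encoders $f_1,f_2$ of equal length. For source blocks $x_1,\ldots,x_B$, send
\begin{align*}
f_1(x_1),\ f_1(x_2)+f_2(x_1),\ \ldots,\ f_1(x_B)+f_2(x_{B-1}),\ f_2(x_B).
\end{align*}
The first terminal decodes $x_1$, computes $f_2(x_1)$, cancels it, and moves to the right. The second terminal works from right to left. Arguments in two directions of this kind underlie \cite{GKV} and the chaining construction of \cite{HU}, and cancellation of shifted sums is familiar from zigzag decoding \cite{ZZ}.

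A line has only two ends. To serve $m$ terminals we arrange the blocks in the plane and choose $m$ shifts on a parabola, so that each shift is extreme in some direction. Each codeword is injected on the paths of its own terminal.

Fix integers $n,N,L\ge1$. For $i\in[m]$ and $j\in[l]$, let $f_{ij}:\cX_j^n\to\{0,1\}^{k_{ij}}$ be arbitrary maps whose lengths satisfy
\begin{align}\label{eq:fit}
\sum_{j\in S}k_{ij}\le N\rho(S;t_i)\qquad\text{for all } i\in[m],\ S\subseteq[l].
\end{align}

\begin{const}\label{sch}(Merging by Shifts in the Plane)
\begin{itemize}
\item Let $b=\lceil\log(m+1)\rceil$ and $\F=\F_{2^b}$. Replace each edge $e$ by $Nc(e)$ parallel edges, each carrying one symbol of $\F$.
\item For each $i$, choose edge-disjoint paths to $t_i$, of which $k_{ij}$ start at $s_j$. Apply Lemma~\ref{lem:lin} to these $m$ families.
\item Let $\mathcal{A}=[Lm]\times[Lm^2]$. Assign $b$ source blocks of length $n$ to each cell $a\in\mathcal{A}$.
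\item Node $s_j$ applies $f_{ij}$ to its $b$ blocks in cell $a$, and reads the result as $k_{ij}$ symbols of $\F$. It places them on the first edges of its paths to $t_i$. Over all $j$, this defines a vector $v_i(a)$ supported on $I_i$. For $a\notin\mathcal{A}$, set $v_i(a)=0$.
\item Let $\sigma_i=(i,i^2)$. For each $p\in[(L+1)m]\times[(L+1)m^2]$, run the linear network code once, with input
\begin{align}\label{eq:input}
w(p)=\sum_{k=1}^m v_k(p-\sigma_k).
\end{align}
\end{itemize}
\end{const}

The paths exist by the max-flow min-cut theorem. Indeed, join a new node to each $s_j$ by $k_{ij}$ edges. By \eqref{eq:fit}, every cut between this node and $t_i$ has at least $\sum_j k_{ij}$ edges. Also, each coordinate of \eqref{eq:input} depends only on the source observed at the tail of the corresponding edge, so the source nodes do not need to cooperate.

\begin{theorem}\label{thm:merge}
Suppose that \eqref{eq:fit} holds. Suppose also that, for each source block, $t_i$ can determine $(x_1^n,\ldots,x_l^n)$ from $f_{i1}(x_1^n),\ldots,f_{il}(x_l^n)$ and other data available to it. Then, under Coding Scheme~\ref{sch}, every terminal recovers all $bL^2m^3$ source blocks, and edge $e$ carries
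\begin{align*}
(1+1/L)^2\,Nc(e)
\end{align*}
bits per source block. For each block, a source node evaluates its $m$ encoders once, and a terminal evaluates its own decoder and each encoder once. All other work, including the construction, is polynomial in $l$, $m$, $L$ and $N\sum_e c(e)$.
\end{theorem}

\pf There are $(L+1)^2m^3$ runs, and each puts $bNc(e)$ bits on $e$. This gives the number of bits per block.

Define the linear function $\phi_i(a_1,a_2)=a_2-2ia_1$. It satisfies
\begin{align}\label{eq:parabola}
\phi_i(\sigma_k)-\phi_i(\sigma_i)=(k-i)^2 .
\end{align}
Terminal $t_i$ treats the cells in increasing order of $\phi_i$, breaking ties arbitrarily. Suppose that it has recovered all the cells before $a$. In run $p=a+\sigma_i$, it receives on $O_i$ the restriction of
\begin{align*}
Tv_i(a)+\sum_{k\ne i}Tv_k(a+\sigma_i-\sigma_k).
\end{align*}
By \eqref{eq:parabola}, we have $\phi_i(a+\sigma_i-\sigma_k)<\phi_i(a)$ for $k\ne i$. Each point in the sum is therefore outside $\mathcal{A}$ or is a cell already recovered. The terminal re-encodes these cells and subtracts the sum. It then inverts $T[O_i,I_i]$ to obtain $v_i(a)$, which lists its own codewords for cell $a$, and applies its decoder. By induction it recovers every cell. The complexity claims follow from this description and Lemma~\ref{lem:lin}. \qed

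\begin{theorem}\label{thm:sep}
Suppose that every terminal is reachable from every source node. The multicast problem is feasible if, for each $i$, there is a vector $(R_{i1},\ldots,R_{il})\in\cR_i$ with
\begin{align*}
\sum_{j\in S}R_{ij}\le\rho(S;t_i)\qquad\text{for all }S\subseteq[l].
\end{align*}
\end{theorem}

\pf Fix $\epsilon>0$. For each terminal take encoders of loads at most $R_{ij}+\epsilon$, all with the same block length $n\ge1/\epsilon$. Put
\begin{align*}
k_{ij}=\lfloor n(R_{ij}+2\epsilon)\rfloor,\qquad N=\lceil n(1+2l\epsilon)\rceil .
\end{align*}
Then \eqref{eq:fit} holds, because $\rho(S;t_i)\ge1$ for nonempty $S$.

Split each codeword into a head and a tail. The head consists of the first $k_{ij}$ bits, padded with zeros if necessary, and the tail is the rest. For worst-case loads the tails are empty. For average loads, we first repeat the codes sufficiently often, and the law of large numbers makes the expected length of each tail at most $\epsilon n$.

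Route each tail from $s_j$ to $t_i$ along a path, using a prefix-free description with $2\tau+1$ bits for a tail of length $\tau$. This adds at most $3lm\epsilon$ to any load. From the heads and tails, a terminal obtains its codewords, since the codes are prefix-free. So Theorem~\ref{thm:merge} applies to the heads. The total load on $e$ is at most
\begin{align*}
(1+1/L)^2\bigl(1+(2l+1)\epsilon\bigr)c(e)+3lm\epsilon .
\end{align*}
Let $\epsilon\to0$ and $L\to\infty$. \qed

\subsection{Comparison with Other Separation Schemes}
The separation studied in \cite{RJCE} uses one source code for all terminals, so one rate vector has to fit all their cuts. This can be impossible even when each terminal has a suitable vector. In Theorem~\ref{thm:sep} the vector may depend on the terminal.

\begin{remark}
It was suggested in \cite{SCM} that ordered sets of sources could improve on the part common to all of them. Theorem~\ref{thm:sep} gives such a scheme. Terminal $t_i$ picks an order of the sources. Each $X_j$ is compressed given its common part with the tuple formed by $Y_i$ and the earlier sources. The resulting conditional entropies form a point of $\cR_i$ for average loads. Different terminals may pick different orders, or different convex combinations of orders.
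\end{remark}

\section{Broadcast with Side Information}\label{sec:bsi}

\subsection{Fundamental Limits}
Let there be one source node $s$, observing $X$, from which every terminal is reachable. With vanishing error, the condition for feasibility is $H(X|Y_i)\le\rho(s;t_i)$ for all $i$ \cite{BE}. Its zero-error counterpart is the following.

\begin{theorem}[Zero-Error Min-Cut Theorem]\label{thm:mincut}
For every such network and every distribution of $(X,Y_1,\ldots,Y_m)$, zero-error broadcast of $X$ is feasible if and only if
\begin{align}\label{eq:mincut}
R_0(X|Y_i)\le\rho(s;t_i),\qquad 1\le i\le m .
\end{align}
Here $R_0$ is the Witsenhausen rate for worst-case loads, and the complementary graph entropy for average loads.
\end{theorem}

\pf Sufficiency is the case $l=1$ of Theorem~\ref{thm:sep}.

For necessity, take a zero-error code with loads at most $c(e)+\epsilon$, and a minimum cut between $s$ and $t_i$. Terminals do not transmit, so every word is a function of $X^n$ alone. By induction in topological order, the words on the cut determine the words entering $t_i$. Their concatenation is thus a prefix-free zero-error code for $X^n$ with side information $Y_i^n$. The cut has at most $\rho(s;t_i)$ edges, so the load of this code is at most $(1+\epsilon)\rho(s;t_i)$. Let $\epsilon\to0$. \qed

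\subsection{Using the Common Information}
No single-letter formula for $R_0$ is known in general. However, Theorem~\ref{thm:merge} turns efficient single-link codes into an efficient network code. We spell this out for the common parts $K_i$ of the pairs $(X,Y_i)$.

\begin{corollary}\label{cor:gk}
Suppose that $H(X|K_i)\le\rho(s;t_i)$ for all $i$. For every $\epsilon\in(0,1)$ there is a zero-error code with average loads at most $(1+\epsilon)c(e)$. Given the maps defining the $K_i$, its block length and its construction, encoding and decoding times are polynomial in $m$, $|\cX|$, $\sum_e c(e)$ and $1/\epsilon$.
\end{corollary}

\pf For terminal $t_i$, let $\kappa^n$ be the sequence of common parts. Describe $x^n$ by its type, followed by its index among the sequences with that type and the same $\kappa^n$. The index is computed and inverted in polynomial time by enumerative coding \cite{Cover}. The number of these sequences depends only on the type, so the code is prefix-free. They all have the same conditional probability, so the length is at most
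\begin{align*}
-\log p(x^n|\kappa^n)+O(|\cX|\log(n+1)).
\end{align*}
The first term has mean $nH(X|K_i)$ and variance $O(n|\cX|)$.

Proceed as in Theorem~\ref{thm:sep}, with $N=n$ and heads of $n\rho(s;t_i)$ bits. Each tail has expected length $O(\sqrt{n|\cX|}+|\cX|\log(n+1))$. For some $n$ polynomial in $m|\cX|/\epsilon$, all the tails together add at most $\epsilon/2$ to a load. Finally, $L=\lceil6/\epsilon\rceil$ gives $(1+1/L)^2\le1+\epsilon/2$. \qed

\begin{remark}
Suppose that, for each $i$, any two symbols with the same value of $K_i$ are confusable for $t_i$. Then a zero-error codeword and $K_i^n$ determine $X^n$, so $R_0(X|Y_i)=H(X|K_i)$ for average loads. For these sources, Corollary~\ref{cor:gk} covers every feasible network.
\end{remark}

\subsection{The Cost of a Degraded Message Set}
Join $s$ to $h$ relays by unit edges. For each nonempty set $S$ of relays, add a terminal fed by unit edges from $S$. Let $X$ consist of $h$ uniform bits, and give this terminal the last $h-|S|$ of them. The side information is degraded, and both $H(X|K)$ and the min-cut equal $|S|$. So Corollary~\ref{cor:gk} applies.

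The scheme of \cite{SCM} would need one-bit messages $M_1,\ldots,M_h$ such that any $j$ relays determine $M_1,\ldots,M_j$. This is priority encoding, and it requires a load of at least $1+\frac12+\cdots+\frac1h$ on some edge \cite{PET}. We recall the reason. Let $E_S$ denote the words sent to $S$, and let $\eta_{j,k}$ be the mean of $H(E_S|M_1^n,\ldots,M_k^n)/(jn)$ over the sets of size $j$. Decodability gives $\eta_{j,j-1}=1/j+\eta_{j,j}$, and Han's inequality gives $\eta_{j,j}\ge\eta_{j+1,j}$. Hence $\eta_{1,0}\ge\sum_{j\le h}1/j$, and the loss grows without bound in $h$.

\subsection{The Number of Blocks}
Coding Scheme~\ref{sch} uses a number of blocks that is polynomial in $m$. This cannot be reduced to a logarithm, even on a common link.

\begin{proposition}\label{prop:blocks}
For every $m$ there is a broadcast problem with $m$ terminals with the following properties. Each terminal has a zero-error single-link code of block length one whose length equals its min-cut. Every zero-error network code of block length $n\le m$ has average load at least $\frac{m-1}{n}c(e)$ on some edge $e$.
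\end{proposition}

\pf Let $q$ be a power of two with $\log q\ge m^2\log(m^2+1)$. The network has an edge $e$ from $s$ to a relay, and an edge from the relay to each terminal. All capacities are $\log q$. Let $X$ be uniform on $[q]^m$. Let $Y_i$ be the unordered pair $\{X,X'\}$, where $X'$ is uniform among the vectors that differ from $X$ in coordinate $i$. Sending that coordinate is a zero-error code for $t_i$.

View source blocks as $n\times m$ arrays, and let $\mathcal{I}$ be the set of arrays that produce a given word on $e$. While some entry, not yet fixed, has a single value on at least a fraction $1/(mn+1)$ of the current set, fix the entry and keep only the arrays with that value. This ends with a set $\mathcal{I}'$ of size at least $|\mathcal{I}|(mn+1)^{-mn}$.

Suppose that fewer than $m$ entries were fixed. Then some column $i$ has no fixed entry. Take $x\in\mathcal{I}'$. By the union bound, some $x'\in\mathcal{I}'$ differs from $x$ in every entry that was not fixed, and in particular throughout column $i$. Terminal $t_i$ can confuse $x$ and $x'$, a contradiction.

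Hence $|\mathcal{I}'|\le q^{mn-m}$, and each word on $e$ has probability at most $q^{-m}(mn+1)^{mn}\le q^{1-m}$. The entropy of the word, and so its expected length, is at least $(m-1)\log q$. \qed

\section{A Helper in the Network}\label{sec:helper}

\subsection{Broadcast with Arbitrary Demands}
The proof of Theorem~\ref{thm:mincut} never asks a relay to understand what it forwards. We now show that, with a second source node, the zero-error requirement can force chosen relays to learn chosen messages.

\begin{definition}
A \emph{message broadcast problem} $\cB$ is a network with one source node $s$ and sinks $v_1,\ldots,v_m$. The sinks are reachable from $s$, and have no side information and no outgoing edges. Node $s$ observes a tuple $M$ of independent uniform bit strings, called messages. Sink $v_i$ demands a nonempty subtuple $U_i$, whose alphabet is denoted by $\cU_i$.
\end{definition}

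Degraded message set broadcast, with arbitrary codes allowed, is the case of nested demands. For $\cB$, the error criterion does not matter. This is known for co-located sources \cite{LE}, and we include a proof of the version we need.

\begin{lemma}\label{lem:cover}
If $\cB$ is feasible in the average sense, or with fixed lengths and vanishing error, then it is feasible in the worst-case sense.
\end{lemma}

\pf Fix $\epsilon>0$. Call a message block good if all sinks decode it correctly and every word has length at most $n(c(e)+\epsilon)$. Under either hypothesis, there are codes with arbitrarily large $n$ for which at least half of the blocks are good. In the average case this follows by repetition and the law of large numbers.

The blocks form a group $\F_2^{kn}$, where $k$ is the number of bits in $M$. A given block is missed by $kn+1$ independent uniform translates of the good set with probability at most $2^{-kn-1}$. So some $kn+1$ translates cover the group. The source shifts its block into the good set, runs the code, and sends the index of the shift to every sink. This takes $O(\log n)$ more bits. Each sink undoes the shift on its own messages. \qed

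We also need the multivalued form of the Sauer--Shelah lemma, due to Natarajan \cite{Nat} and Haussler and Long \cite{HL}. A set $\cL\subseteq\cU^n$ \emph{shatters} $J\subseteq[n]$ if there are two-element sets $Q_j\subseteq\cU$ such that the projection of $\cL$ on $J$ contains $\prod_{j\in J}Q_j$. Let $d(\cL)$ be the largest size of a shattered set.

\begin{lemma}\label{lem:sauer}
For nonempty $\cL\subseteq\cU^n$ and $0<\epsilon\le1$,
\begin{align*}
\log|\cL|\le d(\cL)\log(|\cU|^2/\epsilon)+\epsilon n\log e .
\end{align*}
\end{lemma}

\pf Write $d=d(\cL)$. A prefix of length $n-1$ with $r$ extensions in $\cL$ contributes $r\le1+\binom r2$ elements. So $|\cL|$ is at most the number of prefixes plus, summed over pairs $\{u,u'\}\subseteq\cU$, the number of prefixes extended by both $u$ and $u'$. The first family shatters no set larger than $d$, and the others shatter no set larger than $d-1$. Induction on $n$ gives
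\begin{align*}
|\cL|\le\sum_{k\le d}\binom nk|\cU|^{2k}\le(|\cU|^2/\epsilon)^d(1+\epsilon)^n .
\end{align*}
Taking logarithms proves the claim. \qed

\subsection{A Two-Way Duality}
Given $\cB$, we define new sources. For each $i$, let $X_i$ be a uniform element of $\F_2^{\cU_i}$, that is, a table with one bit for each possible value of $U_i$. The tables and $M$ are mutually independent. Given all of these, draw $D_1,\ldots,D_m$ independently, with $D_i$ uniform among the tables that satisfy $D_i[U_i]=1$. Let
\begin{align*}
P_i=\{X_i,\ X_i+D_i\}
\end{align*}
be an unordered pair. A terminal that knows $M$ and $P_i$ has two candidates for $X_i$, and the bit $X_i[U_i]$ tells them apart. Side information in the form of a pair of candidates is borrowed from Orlitsky's league problem \cite{Orl}.

\begin{definition}
The multicast problems $\cB'$ and $\cB''$ both contain the network of $\cB$, with $M$ observed at $s$.
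\begin{itemize}
\item In $\cB'$, a second source node $s'$ observes $X=(X_1,\ldots,X_m)$. For each $i$ there is an edge of capacity $|\cU_i|$ from $s'$ to $v_i$, and a unit edge from $v_i$ to a terminal $t_i$. This terminal holds $Y_i=(M,P_i,(X_k)_{k\ne i})$.
\item In $\cB''$, each $v_i$ is a source node observing $X_i$. It has a unit edge to a single terminal $t$, which holds $Y=(M,P_1,\ldots,P_m)$.
\end{itemize}
\end{definition}

In both problems the terminals already know $M$, so $s$ is only a helper. Since $H(X_i|M,P_i)=1$, both problems can always be solved with vanishing error: $v_i$ bins $X_i^n$, and the helper stays silent. At zero error the situation is different.

\begin{theorem}\label{thm:dual}
For every message broadcast problem $\cB$, the three problems $\cB$, $\cB'$ and $\cB''$ are either all feasible in both senses, or all infeasible in both senses.
\end{theorem}

\pf Suppose that $\cB$ is feasible in either sense. By Lemma~\ref{lem:cover}, it is feasible in the worst-case sense. In $\cB'$ and $\cB''$, node $v_i$ can then decode $U_i^n$. It also has $X_i^n$, which $s'$ sends uncoded in the case of $\cB'$. It forwards the bit $X_i[U_i]$ for each time instant. So both problems are feasible in the worst-case sense, and hence on average.

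Conversely, take a zero-error code for $\cB'$ or $\cB''$ with average loads at most $c(e)+\epsilon$, where $\epsilon\le1$ and $n\ge1/\epsilon$. We will build a code for $\cB$.

\emph{Step 1: Lists.} The nodes $v_i$ have no outgoing edges in $\cB$. So all words on the edges of $\cB$ are functions of $M^n$. Fix $i$. Let $W$ be the tuple of these words that enter $v_i$, and let $C$ be the word on the unit edge leaving $v_i$. Then $C=g(W,X^n)$ for some function $g$, and $W$ is independent of $X^n$. For each value $w$ of $W$, let $\cL_w\subseteq\cU_i^n$ be the set of values of $U_i^n$ that can occur with $W=w$.

\emph{Step 2: A subspace of confusable differences.} Let $\cL_w$ shatter a set $J$ of size $d(\cL_w)$, with two-element sets $Q_j$. Let $V_w$ consist of the sequences of tables $\delta=(\delta_1,\ldots,\delta_n)$ such that
\begin{itemize}
\item for $j\in J$, the table $\delta_j$ vanishes outside $Q_j$;
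\item for $j\notin J$, the table $\delta_j$ is all zeros or all ones.
\end{itemize}
This is a binary vector space of dimension $n+d(\cL_w)$.

Take a nonzero $\delta\in V_w$. Since $J$ is shattered, some $u^n\in\cL_w$ satisfies $\delta_j[u_j]=1$ whenever $\delta_j\ne0$. Choose a message block $\mu^n$ that gives $W=w$ and $U_i^n=u^n$. Let $x^n$ be any value of $X^n$, and obtain $\tilde x^n$ from it by adding $\delta$ to the $i$-th tables.

The source realizations $(\mu^n,x^n)$ and $(\mu^n,\tilde x^n)$ can occur with the same side information. To see this, take $D_i=\delta_j$ at the times $j$ with $\delta_j\ne0$, and take every other table $D_k$ to be all ones. In $\cB'$, the word $C$ is the only word entering $t_i$. In $\cB''$, the other words entering $t$ are the same for the two realizations. In both cases, zero error forces
\begin{align}\label{eq:inj}
g(w,x^n)\ne g(w,\tilde x^n).
\end{align}

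\emph{Step 3: The lists are short.} By \eqref{eq:inj}, the map $g(w,\cdot)$ is injective on every coset of $V_w$. Given $W=w$, the block $X^n$ is uniform. Conditioning on its coset gives
\begin{align*}
H(C|W=w)\ge n+d(\cL_w).
\end{align*}
The word $C$ comes from a prefix-free code, so $H(C)\le n(1+\epsilon)$. Hence $\E\,d(\cL_W)\le\epsilon n$, and Lemma~\ref{lem:sauer} gives
\begin{align}\label{eq:list}
\E\log|\cL_W|\le\epsilon n\log(e|\cU_i|^2/\epsilon).
\end{align}

\emph{Step 4: A code for $\cB$.} Keep the given code on the edges of $\cB$. Node $s$ knows $M^n$, so it can compute $W$ and the position of $U_i^n$ in $\cL_W$. It routes this position to $v_i$, using a prefix-free code for the integers that takes at most $2\log|\cL_W|+1$ bits. Doing so for every $i$ gives a zero-error code for $\cB$. By \eqref{eq:list}, its average loads are at most
\begin{align*}
c(e)+(m+1)\epsilon+2\epsilon\sum_{i=1}^m\log(3|\cU_i|^2/\epsilon).
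\end{align*}
This tends to $c(e)$ as $\epsilon\to0$. So $\cB$ is feasible in the average sense, and the first paragraph completes the proof. \qed

\begin{remark}
Let $\cB$ have $m$ one-bit messages, an edge of capacity $c$ from $s$ to a relay, and unit edges from the relay to sinks that demand one message each. In $\cB'$, any one terminal can be served with $c=1$. By Theorem~\ref{thm:dual}, serving all of them requires $c\ge m$. So with two source nodes, terminals that can be served one at a time may need $m$ times the capacity on an edge to be served together.
\end{remark}

\subsection{Undecidability}
A set function on $[h]$ is \emph{almost entropic} if it is a pointwise limit of functions $\alpha\mapsto H(Z_\alpha)$, where $Z_1,\ldots,Z_h$ are finite random variables. These functions form a closed convex cone \cite{ZY}. We use the following result of Yashfe \cite{Yashfe}: \emph{no algorithm decides whether the rank function of a given finite matroid is almost entropic.}

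The next lemma is a single-source variant of the correspondence between networks and almost entropic functions in \cite{CG}. It uses the index coding problem that El~Rouayheb, Sprintson and Georghiades associate with a matroid \cite{ESG}.

\begin{lemma}\label{lem:matroid}
From a matroid on $[h]$ of rank $r\ge1$, one can compute a message broadcast problem that is feasible if and only if the rank function $\rk$ is almost entropic.
\end{lemma}

\pf There is a message $M_0$ of $r$ bits, and there are messages $M_1,\ldots,M_h$ of one bit each. For $0\le j\le h$, an edge whose capacity is the length of $M_j$ joins $s$ to a relay $a_j$. An edge of capacity $h$ joins $s$ to a relay $a_*$. Each edge leaving a relay has the capacity of the edge entering it. For each $j$, a sink fed only by $a_j$ demands $M_j$.

Say that a sink \emph{knows} $\alpha$ if it is fed by $a_*$ and by the relays $a_j$, $j\in\alpha$. The remaining sinks are as follows:
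\begin{itemize}
\item one that knows $\{0\}$ and demands $M_1,\ldots,M_h$;
\item for each basis $\beta$, one that knows $\beta$ and demands $M_0$;
\item for each circuit $\gamma$ and each $j\in\gamma$, one that knows $\gamma\setminus\{j\}$ and demands $M_j$.
\end{itemize}
Below, the constants in $O(\cdot)$ depend only on the matroid.

\emph{Necessity.} Take a zero-error code with loads at most $c(e)+\epsilon$. Let $E_j$ and $C$ be the words sent to $a_j$ and $a_*$. Since $E_j$ determines $M_j^n$, we have $H(E_j|M_j^n)\le\epsilon n$. So the demand of a sink that knows $\alpha$ has entropy $O(\epsilon n)$ given $(C,M_\alpha^n)$.

For $\alpha\subseteq[h]$, put $\psi(\alpha)=H(M_\alpha^n|C)/n$. This is a nonnegative combination of entropy functions, so it is almost entropic. Clearly $\psi(\alpha)\le|\alpha|$. Also $H(M^n|C)\ge n(r-\epsilon)$, so the first sink in the list gives $H(M_0^n|C)\ge n(r-O(\epsilon))$. The basis sinks then give $\psi(\beta)\ge r-O(\epsilon)$ for every basis $\beta$. By subadditivity, $\psi(\alpha)=|\alpha|-O(\epsilon)$ for every independent set $\alpha$.

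For a general set $\alpha$, let $\alpha'$ be a maximal independent subset. Each $j\in\alpha\setminus\alpha'$ lies in a circuit contained in $\alpha'\cup\{j\}$. The circuit sinks give $\psi(\alpha')\le\psi(\alpha)\le\psi(\alpha')+O(\epsilon)$. Hence $\psi\to\rk$ as $\epsilon\to0$.

\emph{Sufficiency.} Choose $Z_1,\ldots,Z_h$, with rational joint probabilities, such that $|H(Z_\alpha)-\rk(\alpha)|<\epsilon$ for all $\alpha$. Let $\cT$ be the type class of this distribution at a large admissible length $N$. Its projections $\cT_\alpha$ satisfy
\begin{align*}
\bigl|\log|\cT_\alpha|-N\rk(\alpha)\bigr|\le2\epsilon N .
\end{align*}
For $\alpha\subseteq\alpha'$, all fibers of $\cT_{\alpha'}\to\cT_\alpha$ have the same size, by symmetry under permutations of time. If the two sets have equal rank, this size is at most $2^{4\epsilon N}$.

Let $n=\lfloor(1-2\epsilon)N\rfloor$, and map $M_0^n$ injectively to an element $(z_1,\ldots,z_h)$ of $\cT$. Send each $M_j^n$ uncoded to $a_j$. For each $j\in[h]$, write the index of $z_j$ in $\cT_{\{j\}}$ with $\lceil(1+2\epsilon)N\rceil$ bits. Add it modulo two to $M_j^n$, padded with zeros, and send the sum to $a_*$. Also send to $a_*$ the position of $z$ in its fiber over $z_\beta$ for each basis $\beta$, and the position of $z_\gamma$ in its fiber over $z_{\gamma\setminus\{j\}}$ for each circuit $\gamma$ and each $j\in\gamma$. The load on the edge to $a_*$ is $h+O(\epsilon)$. All relays forward what they receive.

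The sink that knows $M_0^n$ computes $z$ and recovers every $M_j^n$. Any sink that knows $\alpha\subseteq[h]$ obtains $z_\alpha$. A basis sink then finds $z$, and hence $M_0^n$. A circuit sink finds $z_j$, and hence $M_j^n$. \qed

\begin{theorem}\label{thm:undec}
Consider zero-error multicast problems with integer capacities and rational probabilities. In either sense of Definition~\ref{def:code}, no algorithm decides feasibility, even within any one of the following classes:
\begin{enumerate}
\item two source nodes with independent uniform sources, and any number of terminals with side information;
\item any number of source nodes with correlated sources, and one terminal with no side information.
\end{enumerate}
\end{theorem}

\pf Given a matroid of positive rank, build $\cB$ by Lemma~\ref{lem:matroid}. By Theorem~\ref{thm:dual}, each of $\cB'$ and $\cB''$ is feasible exactly when the matroid is almost entropic. The problem $\cB'$ belongs to the first class.

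For the second class, move the side information $Y$ of $\cB''$ to a new source node. Give this node a single edge, directly to $t$, large enough to carry $Y$ uncoded. A code for $\cB''$ gives a code for the new problem by sending $Y$ on that edge. A code for the new problem gives one for $\cB''$, because a terminal holding $Y^n$ can compute the word on that edge itself. In both classes, a decision procedure would contradict \cite{Yashfe}. \qed

\section{Final Remarks}
With one source node, the network adds no asymptotic cost to zero-error coding with side information at the terminals. Any single-link codes can be combined at the min-cut rates, and the combination is efficient whenever the codes are. With a second source node, a relay may have to learn a specific message in order to know what to forward, and the problem contains single-source network coding with arbitrary demands. The same happens with many sources and one terminal, a setting in which Slepian--Wolf coding followed by routing is optimal under vanishing error \cite{Han,BS}.

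Three questions remain. Our results do not say whether the single-link rates $R_0$ are computable. They do not settle the case of two source nodes and one terminal. Finally, at a fixed rate loss, the number of blocks needed to merge $m$ codes lies between the orders $m$ and $m^3\log m$, and we do not know its true growth.

\end{document}
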